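\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{\sc Theorem}
\newtheorem{lem}{\sc Lemma}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{Var}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\EX}{\E_{\bX}}
\newcommand{\varX}{\var_{\bX}}
\newcommand{\tr}{^\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\cS}{\mathcal S}
\newcommand{\Pperp}{\mathcal P_{\cS_J^\perp}}

\begin{document}

\begin{center}
{\large\bf SCALAR-ON-FUNCTION LOCAL LINEAR REGRESSION:\\[4pt]
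A SHORT PROOF AND A CORRECTION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ferraty and Nagy stated rates for the conditional bias and variance of the local linear estimator with a functional regressor projected on a growing number of basis functions. We derive these rates from a lower bound on a single residual sum of squares, by an elementary argument that inverts no matrix. The theorem as printed in their preprint is false, so its hypotheses have to be completed, and we add two. The first is necessary for the conclusion. The second is a uniformity that the original proof uses tacitly; it only limits the growth of the dimension. Counterexamples show that neither can be deleted. The same argument sharpens the rate for the functional derivative.
\end{abstract}

\noindent {\bf keywords}: Asymptotics, functional data, local linear regression, partial regression, small ball probability

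\section{Introduction}

In the model $Y=m(X)+error$, with $Y$ real and $X$ a random function, the standard nonparametric estimator of $m(x)$ averages the responses observed within distance $h$ of $x$ \cite{FerrV06,FerrMV07}. Its bias is of order $h$. For a finite-dimensional regressor this term is removed by fitting an affine function instead of a constant \cite{FanG96}, and functional versions of that idea were proposed in \cite{BailG09,BerlEM11}. Ferraty and Nagy \cite{FerrN19} fit an affine function of the first $J$ coordinates of $X-x$, with $J\to\infty$. Their main result, Theorem~1 of \cite{FerrN19}, says that the bias drops to $o_P(h)$, at an explicit rate, while the variance keeps its order. Its proof takes nine lemmas. It expands the local design matrix and the remainder terms entry by entry, with conditional moments up to order six, and inverts that matrix by blocks and a Neumann series.

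Two later papers treat ridge-regularized variants. In \cite{HuanR21} the bias bound keeps a term of order $h$, and the eigenvalues of the penalized empirical design are controlled by assumption. The closest work to ours is \cite{JiraKMP25}, on local polynomials. There the Cauchy--Schwarz inequality reduces both bias and variance to one entry of an inverse design matrix. The population version of this entry is read as an inverse squared distance and is bounded in polar coordinates, at the cost of a power of $J$. Neither paper yields the rates of \cite{FerrN19}.

This paper gives a short proof of those rates. The first step is the reduction of \cite{JiraKMP25}, which we obtain from the partial regression formula \cite{FrisW33,Love63} and the usual reproducing property of local linear weights \cite{FanG96}. It leaves one residual sum of squares $D$ to be bounded from below. The second step bounds $D$ with no loss in $J$, by comparing the neighbors of $x$ on the two sides of their median distance. Only conditional moments of orders one and two are needed.

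Our conclusions are exactly those of \cite[Theorem~1]{FerrN19}. Our hypotheses cannot be, because both assertions of that theorem can fail under its conditions (H1)--(H6). We add a nondegeneracy condition (H7), which we prove to be necessary, and a uniformity condition (H8), which excludes no distribution of $(X,Y)$ but only sequences $J$ that grow too fast. Section~\ref{sec:est} rewrites the estimator, Section~\ref{sec:asy} proves the rates, and Section~\ref{sec:ex} gives the counterexamples. The bound on $D$ is proved in Appendix~\ref{app:A}. No result of the cited papers is assumed. All comments on \cite{FerrN19} refer to the preprint of July 2019; we have not compared it with the journal version.

\section{Functional local linear estimation}\label{sec:est}

Let $H=L^2[0,1]$, with a fixed orthonormal basis $\phi_1,\phi_2,\ldots$ Write $\cS_J$ for the span of the first $J$ elements and $\Pperp$ for the projection onto its orthogonal complement. The data $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)\in H\times\R$, where $Y=m(X)+\varepsilon$ and $\E(\varepsilon|X)=0$. Fix $x\in H$ and put
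\[
R\coloneqq\|X-x\|,\qquad
\bz\coloneqq\left[\langle\phi_1,X-x\rangle,\ldots,\langle\phi_J,X-x\rangle\right]\tr,\qquad
\pi_x(h)\coloneqq P(R<h).
\]
A subscript $i$ refers to the $i$th observation, $|\cdot|$ is the Euclidean norm, and $\EX$, $\varX$ are conditional on $\bX=(X_1,\ldots,X_n)$. The kernel weights are $K_i\coloneqq K(R_i/h)$ if $R_i<h$ and $K_i\coloneqq0$ otherwise, where $0<K(1)\le K\le K(0)$ on $[0,1]$. The estimators of $m(x)$ and of its derivative are $\widehat m(x)\coloneqq\widehat a$ and $\widehat{m'_x}\coloneqq\sum_{j\le J}\widehat b_j\phi_j$, where $(\widehat a,\widehat\bb)$ minimizes
\begin{equation}\label{eq:fit}
\sum_i K_i\,(Y_i-a-\bb\tr\bz_i)^2,\qquad a\in\R,\ \bb\in\R^J .
\end{equation}
The behavior of $\widehat m(x)$ depends on how well a linear function of $\bz$ can imitate the intercept. This is measured by
\begin{equation}\label{eq:D}
D\coloneqq\min_{\bb\in\R^J}\ \sum_i K_i\,(1+\bb\tr\bz_i)^2 .
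\end{equation}
If $D=0$, then \eqref{eq:fit} leaves $\widehat a$ undetermined, and we count its variance as infinite.

\begin{lem}\label{lem:weights}
If $D>0$, then $\widehat m(x)=\sum_i\ell_iY_i$, with weights $\ell_i$ that depend only on $\bX$, vanish when $R_i\ge h$, and satisfy
\[
\sum_i\ell_i=1,\qquad \sum_i\ell_i\bz_i=\bzero,\qquad
\frac{K(1)}{D}\le\sum_i\ell_i^2\le\frac{K(0)}{D}.
\]
\end{lem}

\begin{proof}
Let $w_i\coloneqq1+\bb\tr\bz_i$ for a minimizer $\bb$ in \eqref{eq:D}. The normal equations read $\sum_iK_iw_i\bz_i=\bzero$, whence $\sum_iK_iw_i=\sum_iK_iw_i^2=D$. So $\ell_i\coloneqq K_iw_i/D$ has the three displayed properties. As $w_i$ is an affine function of $\bz_i$, the normal equations of \eqref{eq:fit} give $\sum_i\ell_i(Y_i-\widehat a-\widehat\bb\tr\bz_i)=0$, that is, $\widehat a=\sum_i\ell_iY_i$.
\end{proof}

\section{Asymptotic study}\label{sec:asy}

We begin with the six conditions of \cite{FerrN19}, under their original labels.
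\begin{itemize}
\item[(H1)] For small $u$, $m(x+u)=m(x)+\langle m'_x,u\rangle+\frac12\langle m''_\zeta u,u\rangle$ for some $\zeta$ between $x$ and $x+u$. Here $m'_x\in H$, and the Hilbert--Schmidt operator $m''_v$ is a Lipschitz function of $v$ near $x$.
\item[(H2)] $K$ is nonincreasing on $[0,1]$ and of class $C^1$ on $(0,1)$, and $K(1)>0$.
\item[(H3)] The conditional moments
\[
\gamma_{j_1,\ldots,j_M}^{p_1,\ldots,p_M}(t)\coloneqq
\E\Big(\prod_{l\le M}\langle\phi_{j_l},X-x\rangle^{p_l}\,\Big|\,R^{p_1+\cdots+p_M}=t\Big)
\]
are $C^1$ near zero for the exponents $(1)$, $(1,1)$, $(1,1,1)$, $(1,1,1,1)$, $(2)$, $(2,2)$, $(2,1,1)$, $(2,1,1,1,1)$. The matrix $\bGamma\coloneqq[(\gamma_{j,k}^{1,1})'(0)]_{j,k\le J}$ has smallest eigenvalue $\lambda_J>0$.
\item[(H4)] As $n\to\infty$, $J\to\infty$ and $n\pi_x(h)\to\infty$, while $h$, $hJ^{1/2}$, $h^{-1}\lambda_J^{-1}\{n\pi_x(h)\}^{-1/2}$ and $h^{-1}(J/\lambda_J)^{1/2}\{n\pi_x(h)\}^{-1/2}$ tend to zero.
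\item[(H5)] The limit $\tau_x(s)\coloneqq\lim_{t\to0}\pi_x(ts)/\pi_x(t)$ exists for each $s\in[0,1]$.
\item[(H6)] $\sigma^2(v)\coloneqq\var(Y|X=v)$ is uniformly continuous in $v$.
\end{itemize}

The function $\tau_x$ is nondecreasing, and telescoping gives $\tau_x(s^k)=\tau_x(s)^k$. On $(0,1)$ it is therefore either positive everywhere or identically zero. Condition (H3) concerns the direction $\bu\coloneqq\bz/R$, which satisfies $|\bu|\le1$. Given $R=t$, its first two moments are $\gamma_j^1(t)/t$ and $\gamma_{j,k}^{1,1}(t^2)/t^2$. So, with $\bgamma\coloneqq[(\gamma_j^1)'(0)]_{j\le J}$, for fixed $J$ and $t\to0$,
\begin{equation}\label{eq:q}
q_t(a,\bb)\coloneqq\E\{(a+\bb\tr\bu)^2\,|\,R=t\}\ \longrightarrow\
q_0(a,\bb)\coloneqq a^2+2a\,\bb\tr\bgamma+\bb\tr\bGamma\bb .
\end{equation}
The trace of $\bGamma$ is thus at most one, so $\lambda_J\le1/J$. Also $q_0\ge0$, so
\[
\rho\coloneqq\sup_{J\ge1}\ \sup_{\bb\in\R^J\setminus\{\bzero\}}
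\frac{|\bb\tr\bgamma|}{(\bb\tr\bGamma\bb)^{1/2}}\ \le\ 1 .
\]
The two additional conditions are as follows.
\begin{itemize}
\item[(H7)] $\rho<1$, or $\tau_x>0$ on $(0,1)$.
\item[(H8)] There is a nonnegative sequence $\omega_n\to0$ such that, for all $0<t<h$, $a\in\R$ and $\bb\in\R^J$,
\[
q_t(a,\bb)\ \ge\ q_0(a,\bb)-\omega_n\,(a^2+\bb\tr\bGamma\bb).
\]
\end{itemize}

When (H7) fails, the neighbors of $x$ lie close to a sphere centered at $x$ and close to a circular cone with apex $x$. They are then close to a hyperplane that misses $x$, and the fit has to extrapolate.

Condition (H8) asks that one side of \eqref{eq:q} remain valid when $J$ grows with $n$. A uniformity of this kind is used without comment in Lemmas~7 and~8 of \cite{FerrN19}, where factors $1+o(1)$ obtained entry by entry are treated as one scalar. It is a restriction on the tuning parameters only. Indeed, let $\eta_J(h)$ be the supremum over $0<t<h$ of the absolute differences between corresponding entries of the matrices of $q_t$ and $q_0$. The inequality in (H8) holds with $\omega_n=(J+1)\eta_J(h)/\lambda_J$. By \eqref{eq:q} this tends to zero for fixed $J$, hence also when $J\to\infty$ slowly enough. If $(X-x)/R$ is independent of $R$, then (H8) holds for every sequence $J$.

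\begin{thm}\label{thm:main}
Assume (H1)--(H6). If (H7) and (H8) hold, then $P(D>0)\to1$ and
\begin{enumerate}[label=(\roman*)]
\item $\EX\{\widehat m(x)\}=m(x)+O_P\big(\|\Pperp m'_x\|\,h\big)+O_P(h^2)$,
\item $\varX\{\widehat m(x)\}=O_P\big(\{n\pi_x(h)\}^{-1}\big)$.
\end{enumerate}
If (H7) fails and $\sigma^2(x)>0$, then $n\pi_x(h)\varX\{\widehat m(x)\}\to\infty$ in probability, whether or not (H8) holds.
\end{thm}

The last assertion conflicts with \cite{FerrN19}, and the cause can be located. The proof of Lemma~1-$(i)$ there concludes that $\mu=O_P(\lambda_J)$, for a quantity $\mu$ equal to $n\E K_1/D$. This is impossible: $D\le\sum_iK_i$ gives $\mu\ge1+o_P(1)$, whereas $\lambda_J\to0$. What is needed is $\mu=O_P(1)$. It comes from the next lemma, proved in Appendix~\ref{app:A}.

\begin{lem}\label{lem:key}
Assume (H2)--(H5), (H7), (H8) and $P(X=x)=0$. Let $r=r_n\in(0,h)$ be a median of $R$ given $R<h$. There is a constant $c>0$ such that, with probability tending to one,
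\[
\sum_iK_i\,(a+\bb\tr\bz_i)^2\ \ge\ c\,n\pi_x(h)\,\big(a^2+r^2\,\bb\tr\bGamma\bb\big)
\qquad\mbox{for all }a\in\R,\ \bb\in\R^J .
\]
\end{lem}

Taking $a=1$ gives
\begin{equation}\label{eq:Dbound}
P\{D\ge c\,n\pi_x(h)\}\to1 .
\end{equation}
If $P(X=x)>0$, then \eqref{eq:Dbound} holds as well, by the law of large numbers and the bound $D\ge K(1)\,\#\{i:X_i=x\}$.

\begin{proof}[Proof of the conditional bias of $\widehat m(x)$]
Let $\bb_x\coloneqq[\langle m'_x,\phi_j\rangle]_{j\le J}$ and $d_i\coloneqq m(X_i)-m(x)-\bb_x\tr\bz_i$. By (H1), $m''$ is bounded near $x$. So for some constant $C$ and all large $n$,
\[
|d_i|\le\|\Pperp m'_x\|\,h+Ch^2\qquad\mbox{whenever }R_i<h .
\]
The number of such $i$ has mean $n\pi_x(h)$, and therefore
\begin{equation}\label{eq:rem}
\sum_{i:R_i<h}d_i^2=O_P\Big(n\pi_x(h)\,\big\{\|\Pperp m'_x\|\,h+h^2\big\}^2\Big).
\end{equation}
By {\sc Lemma}~\ref{lem:weights} and the Cauchy--Schwarz inequality,
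\[
\big[\EX\{\widehat m(x)\}-m(x)\big]^2=\Big(\sum_i\ell_id_i\Big)^2
\le\frac{K(0)}{D}\sum_{i:R_i<h}d_i^2 .
\]
Now \eqref{eq:Dbound} and \eqref{eq:rem} give $(i)$.
\end{proof}

\begin{proof}[Proof of the conditional variance of $\widehat m(x)$]
By (H6),
\begin{equation}\label{eq:var}
\varX\{\widehat m(x)\}=\sum_i\ell_i^2\,\sigma^2(X_i)=\{\sigma^2(x)+o(1)\}\sum_i\ell_i^2 .
\end{equation}
The last sum is at most $K(0)/D$, and \eqref{eq:Dbound} gives $(ii)$.
\end{proof}

\begin{proof}[Proof of the necessity of (H7)]
Suppose that $\rho=1$ and $\tau_x=0$ on $(0,1)$. The latter says that, given $R<h$, $R/h\to1$ in probability. For $\epsilon>0$, fix $J_0$ and $\bb\in\R^{J_0}$ with $\bb\tr\bGamma\bb=1$ and $\bb\tr\bgamma<-1+\epsilon$, so that $q_0(1,\bb)<2\epsilon$. Once $J\ge J_0$, the vector $\bb/h$, padded with zeros, is a candidate in \eqref{eq:D}. By \eqref{eq:q} in the fixed dimension $J_0$,
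\[
\frac{\E D}{n\pi_x(h)}\le K(0)\,\E\{q_R(1,R\bb/h)\,|\,R<h\}\longrightarrow K(0)\,q_0(1,\bb)<2K(0)\,\epsilon .
\]
Hence $D=o_P\{n\pi_x(h)\}$. The claim follows from \eqref{eq:var} and $\sum_i\ell_i^2\ge K(1)/D$.
\end{proof}

The reduction to $D$ loses nothing. Under (H1)--(H6) alone, with $\sigma^2(x)>0$, the same lines show that $(i)$ and $(ii)$ hold together if and only if $n\pi_x(h)/D=O_P(1)$.

{\sc Lemma}~\ref{lem:key} also controls the slope. Here we leave out the case $\tau_x(1/2)=1$, in which the constant $b_{x,2,1}$ that is inverted in \cite{FerrN19} equals zero.

\begin{thm}\label{thm:deriv}
Under (H1)--(H8), if $\tau_x(1/2)<1$, then
\[
\Big(\EX\|\widehat{m'_x}-m'_x\|^2\Big)^{1/2}
=O_P\Big(\lambda_J^{-1/2}\big\{\|\Pperp m'_x\|+h\big\}\Big)
+O_P\Big(h^{-1}\{\lambda_J\,n\pi_x(h)\}^{-1/2}\sqrt J\Big).
\]
\end{thm}

Compared with the rate in \cite[Theorem~2]{FerrN19}, $\lambda_J^{-1/2}$ replaces $\lambda_J^{-1}$ in the bias, and one of the two variance terms is gone.

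\begin{proof}
The assumption rules out an atom at $x$. It also gives $\tau_x(2^{-k})<1/2$ for some $k$, so that $r\ge2^{-k}h$ for large $n$. Work on the event of {\sc Lemma}~\ref{lem:key}, and let $(a_y,\bb_y)$ be the unique minimizer of \eqref{eq:fit} for arbitrary responses $y_1,\ldots,y_n$. The vector $[K_i^{1/2}(a_y+\bb_y\tr\bz_i)]_i$ is the image of $[K_i^{1/2}y_i]_i$ under an orthogonal projection $\Pi$ of rank $J+1$ that depends only on $\bX$. The lemma therefore gives
\[
|\bb_y|^2\le\frac{4^k}{c\,\lambda_Jh^2\,n\pi_x(h)}\ \big|\Pi\,[K_i^{1/2}y_i]_i\big|^2 .
\]
By linearity, $\widehat\bb-\bb_x=\bb_d+\bb_\varepsilon$. For $y=d$, the last factor is at most $K(0)$ times the sum in \eqref{eq:rem}. For $y=\varepsilon$, its conditional mean is at most $(J+1)K(0)\{\sigma^2(x)+o(1)\}$. It remains to note that $\|\widehat{m'_x}-m'_x\|^2=|\widehat\bb-\bb_x|^2+\|\Pperp m'_x\|^2$ and $\lambda_J\le1$.
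\end{proof}

\section{Examples of degenerate designs}\label{sec:ex}

This section is not needed for the proofs above. It shows that neither (H7) nor (H8) can be deleted from {\sc Theorem}~\ref{thm:main}. In both cases $x=0$, $K\equiv1$, $m$ is linear, the error is standard normal and independent of $X$, and $1/R-1$ is standard exponential. Thus $\pi_x(t)=e^{1-1/t}$ for $t\le1$, and $\tau_x=0$ on $[0,1)$. We take $h=2/\log n$, so that $n\pi_x(h)=e\sqrt n$. Conditions (H1), (H2), (H5) and (H6) hold. So does (H4), provided that $J\to\infty$, $J\le1/h$ and $\lambda_J^{-1}=O(1/h)$.

\bigskip

{\sc Case 1: Only (H7) fails, and both rates are wrong}. Take a unit vector $\beta$ that lies in no $\cS_J$, and an orthonormal basis $e_1,e_2,\ldots$ of $\beta^\perp$. Let $V$ be independent of $R$ and equal to each of $\pm e_k$ with probability $2^{-k-1}$. Set
\[
X\coloneqq R\,(\beta+V)/\sqrt2,\qquad m(v)\coloneqq\sqrt2\,\langle\beta,v\rangle .
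\]
Then $\|X\|=R=m(X)$ and $m(0)=0$. All functions in (H3) are linear in $t$, and (H8) holds with $\omega_n=0$. With $f\coloneqq\sum_{j\le J}b_j\phi_j$,
\[
q_0(a,\bb)=\big(a+\langle f,\beta\rangle/\sqrt2\big)^2+\sum_k2^{-k-1}\langle f,e_k\rangle^2 .
\]
This form is positive definite because $\beta\notin\cS_J$. Let $g_J\in(0,\lambda_J]$ be its smallest eigenvalue, and take for $J$ the largest integer with $J\le1/h$ and $g_J\ge h$. Then $J\to\infty$, and (H3) and (H4) hold. As $f$ tends to $\beta$, $\bb\tr\bgamma\to1/\sqrt2$ and $\bb\tr\bGamma\bb\to1/2$. Hence $\rho=1$, and $(ii)$ fails by the last assertion of {\sc Theorem}~\ref{thm:main}.

For the bias, apply \eqref{eq:frob} of Appendix~\ref{app:A} to $\bxi\coloneqq1_{\{R<h\}}[1,\bz\tr/h]\tr$. For $\bv=[a,\bb\tr]\tr$ and large $n$,
\[
\bv\tr(\E\bG)\bv=\E\{q_0(a,R\bb/h)\,|\,R<h\}\ge h\,|\bv|^2/2,
\]
while $\|\bG-\E\bG\|_F=O_P(n^{-1/4})=o_P(h)$. With probability tending to one, the fit \eqref{eq:fit} is therefore unique and $D\ge h\,n\pi_x(h)/4$. Given $R<h$, the variable $1/R-1/h$ is standard exponential and $0<h-R\le h^2(1/R-1/h)$. Thus $\E\{(R-h)^2|R<h\}\le2h^4$, and by {\sc Lemma}~\ref{lem:weights}
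\[
\big[\EX\{\widehat m(0)\}-h\big]^2=\Big\{\sum_i\ell_i(R_i-h)\Big\}^2
\le\frac1D\sum_{i:R_i<h}(R_i-h)^2=O_P(h^3).
\]
The bias is $h\{1+o_P(1)\}$, as for the local constant estimator, whereas $(i)$ would make it $o_P(h)$.

\bigskip

{\sc Case 2: Only (H8) fails}. Let $V$ equal each of $\pm\phi_k$ with probability $2^{-k-1}$, let $W$ have a continuous density on $\R$ supported in $[0,1]$, and let $R,V,W$ be independent. Set $m\equiv0$ and
\[
M\coloneqq\lceil\log(1/R)+W\rceil,\qquad X\coloneqq R\,\frac{2\phi_M+V}{\|2\phi_M+V\|}.
\]
Each function $t\mapsto P(M=k|R=t)$ is $C^1$ and vanishes for $t<e^{-k}$. When $M>j$, the first $j$ coordinates of $X/R$ are those of $V/\sqrt5$. Hence the functions in (H3) are $C^1$ on $[0,1)$ and linear near zero, with $\bgamma=\bzero$ and $\bGamma=\mathrm{diag}(2^{-j}/5)$. In particular $\rho=0$, and (H7) holds. Take $J\coloneqq\lceil\log(1/h)\rceil+2$. Then $\lambda_J\ge h/40$, and (H4) holds.

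Let $f\coloneqq\sqrt5\,(\phi_{J-2}+\phi_{J-1}+\phi_J)/(2h)\in\cS_J$. Given $R<h$, with probability tending to one we have $J-2\le M\le J$ and $\langle f,V\rangle=0$, and then $\langle f,X\rangle=R/h$. So, given $R<h$, the variable $1-\langle f,X\rangle$ tends to zero in probability, and it is bounded in absolute value by $3$. Therefore $\E D=o\{n\pi_x(h)\}$, and $(ii)$ fails by \eqref{eq:var} and {\sc Lemma}~\ref{lem:weights}. The estimator is nevertheless defined with probability tending to one, since two neighbors with the same direction and different radii force $D>0$.

\appendix

\section{Details of proofs}\label{app:A}

Let $\bxi$ be a vector function of $X$ with $|\bxi|^2\le2\cdot1_{\{R<h\}}$, and put $\bG\coloneqq\{n\pi_x(h)\}^{-1}\sum_i\bxi_i\bxi_i\tr$. Adding the variances of the entries gives, in any dimension, the following bound for the Frobenius norm:
\begin{equation}\label{eq:frob}
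\E\|\bG-\E\bG\|_F^2\le\frac{n\,\E|\bxi|^4}{\{n\pi_x(h)\}^2}\le\frac{4}{n\pi_x(h)} .
\end{equation}

\begin{proof}[Proof of {\sc Lemma}~\ref{lem:key}]
Put $\theta\coloneqq1$ if $\rho<1$ and $\theta\coloneqq1/2$ otherwise, so that $\kappa\coloneqq\rho\theta<1$. Given $R<h$, each of the events $\{R\le\theta r\}$ and $\{R\ge r\}$ has probability at least some constant $p>0$ for large $n$. This is the definition of a median, except for the event $\{R\le r/2\}$ when $\rho=1$. In that case $\pi_x(h)\le2\pi_x(2r)$ bounds the probability from below by $\pi_x(r/2)/\{2\pi_x(2r)\}$, whose limit $\tau_x(1/4)/2$ is positive by (H7).

Set
\[
A\coloneqq\min(1,r/R),\qquad B\coloneqq\min(1,R/r),\qquad
\bxi\coloneqq1_{\{R<h\}}\,[A,\ B\bu\tr]\tr .
\]
Given $(a,\bb)$, write $\bv\coloneqq[a,\ r\bb\tr]\tr$ and $s\coloneqq r\,(\bb\tr\bGamma\bb)^{1/2}$. Since $rB=AR$, we have $\bv\tr\bxi=1_{\{R<h\}}A\,(a+\bb\tr\bz)$. As $A\le1$,
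\begin{equation}\label{eq:lower}
\sum_iK_i\,(a+\bb\tr\bz_i)^2\ \ge\ K(1)\,n\pi_x(h)\ \bv\tr\bG\bv .
\end{equation}

{\em About the mean of $\bG$}. By (H8) and the definition of $\rho$,
\[
\bv\tr(\E\bG)\bv=\E\{q_R(aA,\,rB\bb)\,|\,R<h\}\ \ge\ \E(T\,|\,R<h)-\omega_n(a^2+s^2),
\]
where
\[
T\coloneqq a^2A^2-2\rho|a|sAB+s^2B^2\ \ge\ \max\big\{(|a|A-\rho sB)^2,\ (sB-\rho|a|A)^2\big\}.
\]
If $R\le\theta r$, then $A=1$ and $B\le\theta$, so $\sqrt T\ge\alpha_1\coloneqq(|a|-\kappa s)_+$. If $R\ge r$, then $B=1$ and $A\le1$, so $\sqrt T\ge\alpha_2\coloneqq(s-|a|)_+$. These two numbers cannot both be small, because
\[
\alpha_1+\alpha_2\ge(1-\kappa)\,s\qquad\mbox{and}\qquad\alpha_1+\kappa\alpha_2\ge(1-\kappa)\,|a| .
\]
Thus $\max(\alpha_1,\alpha_2)\ge(1-\kappa)\max(|a|,s)/2$. Since $T\ge0$ everywhere,
\[
\E(T\,|\,R<h)\ \ge\ p\,\max(\alpha_1,\alpha_2)^2\ \ge\ c_0\,(a^2+s^2),\qquad c_0\coloneqq p\,(1-\kappa)^2/8 .
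\]

{\em About the fluctuation of $\bG$}. By \eqref{eq:frob} and (H4), $\|\bG-\E\bG\|_F=o_P(\lambda_J)$. Also $|\bv|^2\le\lambda_J^{-1}(a^2+s^2)$, because $\lambda_J\le1$. Hence, for all $(a,\bb)$ at once,
\[
\bv\tr\bG\bv\ \ge\ \big(c_0-\omega_n-\lambda_J^{-1}\|\bG-\E\bG\|_F\big)\,(a^2+s^2).
\]
The first factor tends to $c_0$ in probability. With \eqref{eq:lower}, this proves the lemma for $c=K(1)\,c_0/2$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{BailG09}
A.~Ba\'illo and A.~Gran\'e.
Local linear regression for functional predictor and scalar response.
{\em J. Multivariate Anal.}, 100:102--111, 2009.

\bibitem{BerlEM11}
A.~Berlinet, A.~Elamine, and A.~Mas.
Local linear regression for functional data.
{\em Ann. Inst. Statist. Math.}, 63:1047--1075, 2011.

\bibitem{FanG96}
J.~Fan and I.~Gijbels.
{\em Local Polynomial Modelling and Its Applications}.
Chapman and Hall, London, 1996.

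\bibitem{FerrMV07}
F.~Ferraty, A.~Mas, and P.~Vieu.
Nonparametric regression on functional data: inference and practical aspects.
{\em Aust. N. Z. J. Stat.}, 49:267--286, 2007.

\bibitem{FerrN19}
F.~Ferraty and S.~Nagy.
Scalar-on-function local linear regression and beyond.
arXiv:1907.08074, 2019. Journal version: {\em Biometrika}, 109:439--455, 2022.

\bibitem{FerrV06}
F.~Ferraty and P.~Vieu.
{\em Nonparametric Functional Data Analysis: Theory and Practice}.
Springer, New York, 2006.

\bibitem{FrisW33}
R.~Frisch and F.~V. Waugh.
Partial time regressions as compared with individual trends.
{\em Econometrica}, 1:387--401, 1933.

\bibitem{HuanR21}
W.~Huang and D.~Ruppert.
Adaptive ridge-penalized functional local linear regression.
arXiv:2109.08308, 2021.

\bibitem{JiraKMP25}
M.~Jirak, A.~Kneip, A.~Meister, and M.~Pahl.
Nonparametric local polynomial regression for functional covariates.
arXiv:2504.05819, 2025.

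\bibitem{Love63}
M.~C. Lovell.
Seasonal adjustment of economic time series and multiple regression analysis.
{\em J. Amer. Statist. Assoc.}, 58:993--1010, 1963.

\end{thebibliography}

\end{document}
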